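# A Lévy–Khintchine Formula, up to Constants, for the Optimal Estimation Error of Triangular Nonlinear Systems with Matched Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine, up to constant factors, the smallest mean-squared error with which a nonlinear system perturbed by Lévy noise can be estimated from an output corrupted by white noise. The system is globally Lipschitz and in triangular observable form. The noise is additive and matched, meaning that it enters where the control input does. It may be any nondeterministic Lévy process, including one with infinite activity or infinite variance.

For each state variable, the optimal error is comparable to a white noise term plus an explicit integral against the Lévy measure. The constants depend only on the dimensions and on a bound for the ratio of the Lipschitz constant to an explicit bandwidth. The lower bound holds for every observer under every well-posed feedback, and a multiscale observer attains it in time average. For square-integrable data, the same formula gives the order of the best output tracking error under unconstrained output feedback.

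We also treat jumps that enter every equation. If the Lévy noise is square-integrable and its Brownian part is matched, the estimation error vanishes with the sensor noise, even for systems in which no linear filter achieves this. For bounded shot noise we find the optimal worst-case rate.

## 1 Introduction

### 1.1 Motivation and Related Work

Stochastic contraction theory bounds the distance between noisy and nominal trajectories. Pham 2009 [1] treated white noise, and Dani 2015 [2] applied such bounds to observers. Han and Chung 2021 [3] extended the analysis to shot noise and finite-measure Lévy noise. Their error ball has a white part and a shot part, which they compare to the Lévy–Khintchine theorem. Their stated aim is the design of observers and controllers for impulsive noise.

This aim raises a question that a stability bound for a given system cannot answer. How small can the error ball be made by the best observer or controller, and how does the answer depend on the jumps?

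For Gaussian noise, much is known. Picard 1986 [4] analyzed nonlinear filters with accurate sensors. Kwakernaak and Sivan 1972 [5] showed that the Kalman error vanishes with the sensor noise only when the map from process noise to output is left-invertible and has no zeros in the open right half-plane. Van Handel 2009 [6] gave an abstract criterion for vanishing error for ergodic signals. For noise with infinite variance, linear filters were developed by Le Breton and Musiela 1993 [7] and by Applebaum and Blackwood 2013 [8].

Quantitative results on the best nonlinear estimator of a signal with jumps concern special models. The order $\varepsilon^2\log(1/\varepsilon)$, where $\varepsilon$ is the sensor noise level, is known for finite Markov chains [9, 10]. Makhnin 2008 [11] bounded the filtering error of a directly sampled compound Poisson process. A recent preprint [12] notes, for a scalar model, that the variance of the jumps does not determine the optimal error.

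The closest result for general Lévy processes is that of Aurzada and Dereich 2009 [13] on coding complexity. Their functional is equivalent to the one that appears below for the measured variable, as Duncan's relation between information and filtering error [14] suggests. That relation does not give the error of unmeasured variables. We know of no earlier matching bounds for these variables under general Lévy noise, even for a double integrator.

### 1.2 Our Contributions

Consider a globally Lipschitz triangular system with blocks $x_0,\dots,x_{r-1}$. The block $x_0$ is measured in white noise of level $\varepsilon$. An additive Lévy process, with Brownian covariance $\Sigma$ and Lévy measure $\nu$, enters the last block. Put $q=2r-1$, and define a *bandwidth* $\theta$ and a *resolution* $\delta$ by

$$
\theta=\frac{\operatorname{tr}\Sigma}{\delta^2}+\int\min\Big(1,\frac{|z|^2}{\delta^2}\Big)\nu(dz),\qquad \delta^2=\varepsilon^2\theta^{q}. \tag{1}
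$$

Set

$$
T(z)=\Big(\frac{\varepsilon^2}{|z|^2}\log\Big(1+\frac{|z|^2}{\delta^2}\Big)\Big)^{1/q},\qquad T(0)=\frac1\theta .
$$

Our main theorem states that the optimal mean-squared error in $x_j$ is comparable to

$$
\boxed{\ \mathcal E_j=\operatorname{tr}\Sigma\;T(0)^{q-2j}+\int |z|^2\,T(z)^{q-2j}\,\nu(dz).\ } \tag{2}
$$

The constants depend only on the dimensions and on an upper bound for $K/\theta$, where $K$ is the Lipschitz constant. For a chain of integrators they are therefore the same for all Lévy processes and all $\varepsilon>0$.

Three consequences follow.

- We obtain the exact moment condition under which an observer with finite mean-squared error exists. It is strictly weaker than finite variance.
- For integrator chains with square-integrable noise, the Kalman filter has the optimal order as $\varepsilon\to0$ if and only if $\Sigma\ne0$.
- For square-integrable data and unconstrained inputs, $\mathcal E_0$ is the order of the best output tracking error.

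Two further theorems allow jumps in every equation. They show that the obstruction of [5] disappears for square-integrable pure-jump noise, and they give the optimal worst-case rate for bounded shot noise.

The proofs use several known ideas. The window estimators follow the Newton observer of Moraal and Grizzle 1995 [15]. We select among them by Lepski's method [16, 17] and mix them by tree weighting [18, 19]. The lower bound applies the constrained risk inequality of Brown and Low 1996 [20] to the Poisson configuration of jumps.

### 1.3 Paper Organization

Section 2 collects notation and two estimates for Lévy processes. Section 3 describes the system and constructs the observer. Section 4.1 proves the main theorem and its corollaries, and Section 4.2 treats unmatched noise. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Terminology and Mathematical Notation

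We write $|\cdot|$ for the Euclidean norm, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants. The constants $c,C$ may change from line to line.

A state is $x=(x_0,\dots,x_{r-1})$ with $x_j\in\mathbb R^m$. Throughout, $q=2r-1$. When $j$ is fixed we put $p=r-1-j$, so that $q-2j=2p+1$. Define

$$
Sx=(x_1,\dots,x_{r-1},0),\qquad Bz=(0,\dots,0,z),\qquad D_\ell x=(\ell^jx_j)_j,\qquad |x|_\ell=|D_\ell x| .
$$

For a path $w$, let $\operatorname{osc}_\ell(w;[s_0,s_1])=\sup_{s_0\le s\le s_1}|w(s)-w(s_0)|_\ell$.

### 2.2 Poisson and Lévy Processes

We use standard facts from Applebaum 2009 [21]. A Lévy process decomposes as $L(t)=bt+M(t)+J(t)$, with $M$ and $J$ independent. The martingale $M$ contains the Brownian part and the compensated jumps of norm at most one. The compound Poisson process $J$ contains the other jumps. Put

$$
v=\operatorname{tr}\Sigma+\int_{|z|\le1}|z|^2\nu(dz),\qquad \lambda=\nu(|z|>1),
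$$

$$
\Lambda(a)=\frac{\operatorname{tr}\Sigma}{a^2}+\int\min\Big(1,\frac{|z|^2}{a^2}\Big)\nu(dz).
$$

Then $\mathbb E|M(t)|^2=vt$ and $\Lambda(1)=v+\lambda$.

If $L$ is not deterministic, $\Lambda$ is positive, continuous and nonincreasing. Hence (1) has a unique solution, and $\theta$ is nonincreasing in $\varepsilon$.

### 2.3 Useful Results

The first lemma is a form of an inequality of Pruitt 1981 [22].

**Lemma 1 (Oscillation Bound).** *Suppose $\Lambda(1)=1$ and $b=0$. For $a\ge1$ and $t\le2$,*

$$
\mathbb P\Big(\sup_{s\le t}|L(s)|>a\Big)\le12\,t\,\Lambda(a).
$$

*Proof.* Doob's inequality gives $\mathbb P(\sup|M|>a/2)\le4tv/a^2$. If $\sup|J|>a/2$, then the sum of $\min(|z|,a)$ over the jumps of $J$ exceeds $a/2$. By Cauchy–Schwarz, this sum has second moment at most

$$
t(1+t\lambda)\int_{|z|>1}\min(|z|,a)^2\nu(dz).
$$

Apply Markov's inequality and use $1+t\lambda\le3$. ∎

For $0\le j\le r-1$, define

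$$
g_j(s)=s^{2j/q}\big(\log(1+s)\big)^{1-2j/q},\qquad \Psi_j=\operatorname{tr}\Sigma+\int g_j(|z|^2)\,\nu(dz).
$$

We have $\log(1+s)\le g_j(s)\le s$. In particular, $\Psi_j\ge(\log2)\Lambda(1)$.

**Lemma 2 (Dyadic Sums).** *Let $a_k=\sqrt{(k+1)2^{kq}}$. There is $C=C(r)$ such that*

$$
\sum_{k\ge0}\Lambda(2^{kq/2})\le C\Psi_0,\qquad \sum_{k\ge0}(k+1)4^{jk}\Lambda(a_k)\le C\Psi_j\quad(1\le j\le r-1).
$$

*Proof.* The first bound follows from $\sum_k\min(1,s2^{-kq})\le C\log(1+s)$.

For the second, note that $(k+1)4^{jk}/a_k^2=2^{-(q-2j)k}$ is summable. This handles $\operatorname{tr}\Sigma$ and the jumps with $s=|z|^2\le1$. For $s>1$, let $n$ be the largest index with $a_n^2\le s$. Summing separately over $k\le n$ and $k>n$ gives

$$
\sum_k(k+1)4^{jk}\min(1,s/a_k^2)\le C(n+1)4^{jn}=C(a_n^2)^{2j/q}(n+1)^{1-2j/q}\le Cg_j(s).
$$

The last step uses $n+1\le C\log(1+s)$. Integrate against $\nu$. ∎

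## 3 Problem Setup

### 3.1 System Dynamics and Assumptions

We consider

$$
dx=\big(Sx+f(t,x)+Bu\big)dt+dw,\qquad dy=x_0\,dt+\varepsilon\,dV. \tag{3}
$$

Here $u$ is a known input, the forcing $w$ is right-continuous with left limits, and $V$ is a standard Brownian motion in $\mathbb R^m$. Except in Theorem 2, we assume that $x(0)$, $w$ and $V$ are independent. The noise is *matched* if $w=BL$. A *nominal trajectory* solves the first equation with $w=0$ and the same input.

**Assumption 1 (Triangular Lipschitz Drift).** The function $f$ is measurable, $f(\cdot,0)$ is locally bounded, and for some $K\ge0$,

$$
|f_j(t,x)-f_j(t,x')|\le\sum_{i\le j}K^{j-i+1}|x_i-x_i'| .
$$

This is the usual setting for high-gain observers [23]. For $r=1$ it includes every globally Lipschitz system whose full state is measured in noise. For $r=2$ it includes mechanical systems with Lipschitz forces and position sensors.

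**Definition 1 (Observers and Feedbacks).** Observers $\hat x(t)$ and feedbacks $u(t)$ are measurable functions of $t$ and $y|_{[0,t]}$. A feedback is *admissible* if, for almost every realization of $(x(0),w)$, the closed loop has a pathwise unique strong solution with locally integrable input.

**Lemma 3 (Comparison with the Integrator Chain).** *Let $K\ell\le1$ and $s_1-s_0\le4r\ell$. Let $x,x'$ solve the first equation of (3) on $[s_0,s_1]$, with the same input and with forcings $w,w'$. Put $d=x'-x$. Let $d^{\rm lin}$ be the corresponding difference for $f=0$, with $d^{\rm lin}(s_0)=d(s_0)$. Then, with $C=C(r)$,*

$$
\sup|d^{\rm lin}|_\ell\le C\big(|d(s_0)|_\ell+\operatorname{osc}_\ell(w'-w;[s_0,s_1])\big),
$$

$$
\sup|d-d^{\rm lin}|_\ell\le CK\ell\,\sup|d^{\rm lin}|_\ell .
$$

*Proof.* We have $|S\zeta|_\ell\le|\zeta|_\ell/\ell$, so Gronwall's inequality gives the first bound. Assumption 1 gives $|f(t,x')-f(t,x)|_\ell\le rK|d|_\ell$. Hence $\zeta=d-d^{\rm lin}$ starts at zero and satisfies

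$$
|\dot\zeta|_\ell\le(\ell^{-1}+rK)|\zeta|_\ell+rK|d^{\rm lin}|_\ell .
$$

Apply Gronwall's inequality again. ∎

### 3.2 A Multiscale Observer

Divide a window $[s_0,s_0+\ell]$ into $r$ equal intervals $I_1,\dots,I_r$. We call a nominal trajectory $\varphi$ *fitted* on this window if $\int_{I_i}\varphi_0\,ds=\int_{I_i}dy$ for every $i$. Let $\Gamma\in\mathbb R^{rm}$ be the standard Gaussian vector of normalized increments of $V$ over these intervals.

**Lemma 4 (Window Estimator).** *There are $c_0\in(0,1]$ and $C_1$, depending only on $r$, with the following property. If $K\ell\le c_0$, there is exactly one fitted trajectory. For $s_0+\ell\le s_1\le s_0+4r\ell$, it satisfies*

$$
\sup_{[s_0,s_1]}|x-\varphi|_\ell\le C_1\big(\varepsilon\ell^{-1/2}|\Gamma|+\operatorname{osc}_\ell(w;[s_0,s_1])\big). \tag{4}
$$

*Proof.* For the nominal trajectory with $D_\ell\varphi(s_0)=\zeta$, put $H(\zeta)=(\ell^{-1}\int_{I_i}\varphi_0\,ds)_i$. By Lemma 3, $H-Q$ has Lipschitz constant at most $CK\ell$, where

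$$
(Q\zeta)_i=\int_{(i-1)/r}^{i/r}\sum_j\zeta_j\frac{s^j}{j!}\,ds .
$$

A real polynomial of degree less than $r$ with zero integral on $r$ disjoint intervals has $r$ zeros, and so vanishes. Thus $Q$ is invertible.

For small $c_0$, the contraction mapping theorem shows that $H$ is bijective, and that its inverse has Lipschitz constant at most $2\|Q^{-1}\|$. By Lemma 3, the data vector $(\ell^{-1}\int_{I_i}dy)_i$ differs from $H(D_\ell x(s_0))$ by at most a constant times the bracket in (4). This bounds $|x(s_0)-\varphi(s_0)|_\ell$. One more application of Lemma 3 gives (4). ∎

Fix $\ell_0\le1$ with $K\ell_0\le c_0$, and put $\ell_k=2^{-k}\ell_0$. An interval of *level* $k$ has the form $I=[i\ell_k,(i+1)\ell_k)$, and $I^-$ denotes its left neighbor of the same level. For $t\in I$ with $t\ge\ell_0$, let $\hat x^k(t)$ be the value at $t$ of the trajectory fitted on $I^-$. We combine these estimates in two ways.

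**Selection.** For a constant $A$ to be fixed later, put

$$
\|\zeta\|_k=\varepsilon^{-1}\ell_k^{1/2}|\zeta|_{\ell_k},\qquad \rho_k=A\sqrt{k+1}.
$$

At time $t$, let $\hat k$ be the least $k$ such that $\|\hat x^k-\hat x^l\|_l\le2\rho_l$ for all $l>k$. For the analysis, call level $k$ *good* if $\|x-\hat x^k\|_k\le\rho_k$, and *bad* otherwise.

**Lemma 5 (Selection Bound).** *If all levels $l\ge k$ are good, then $\hat k\le k$ and $\|x-\hat x^{\hat k}\|_k\le3\rho_k$.*

*Proof.* The norms decrease with the level, and the thresholds increase. For $l>k$ we therefore have $\|\hat x^k-\hat x^l\|_l\le\rho_k+\rho_l\le2\rho_l$. Hence $\hat k\le k$, and so $\|\hat x^{\hat k}-\hat x^k\|_k\le2\rho_k$. Add the error of level $k$. ∎

**Mixing.** Fix a level-zero interval $I_0=[t_0,t_0+\ell_0)$ with $t_0\ge\ell_0$. Let $\mathcal P$ range over the finite partitions of $I_0$ obtained by repeated bisection, and let $|\mathcal P|$ be the number of intervals. On a level-$k$ interval of $\mathcal P$, put $h^{\mathcal P}=\hat x^k_0$. Define

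$$
Z^{\mathcal P}(t)=\exp\Big(\frac1{\varepsilon^2}\int_{t_0}^th^{\mathcal P}\cdot dy-\frac1{2\varepsilon^2}\int_{t_0}^t|h^{\mathcal P}|^2ds\Big),\qquad
\bar h=\frac{\sum_{\mathcal P}16^{-|\mathcal P|}Z^{\mathcal P}h^{\mathcal P}}{\sum_{\mathcal P}16^{-|\mathcal P|}Z^{\mathcal P}} .
$$

Each $h^{\mathcal P}$ has finite variation, so the integrals are defined path by path.

**Lemma 6 (Mixing Bound).** *Condition on $(x(0),w)$. The series converge almost surely, and for every $\mathcal P$,*

$$
\mathbb E\int_{I_0}|x_0-\bar h|^2dt\le\mathbb E\int_{I_0}|x_0-h^{\mathcal P}|^2dt+2\varepsilon^2|\mathcal P|\log16 .
$$

*Proof.* By scaling we may take $\varepsilon=1$. Up to a positive factor that is the same for all partitions, $Z^{\mathcal P}$ equals

$$
U^{\mathcal P}=\exp\Big(\int(h^{\mathcal P}-x_0)\cdot dV-\frac12\int|h^{\mathcal P}-x_0|^2ds\Big).
$$

This is a nonnegative supermartingale starting at one.

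There are at most $4^{n-1}$ partitions with $n$ intervals, so $\sum8^{-|\mathcal P|}<1$. The supermartingale maximal inequality, applied to the tails, shows that $\sum8^{-|\mathcal P|}U^{\mathcal P}$ converges uniformly on $I_0$ almost surely.

The levels occurring in $\mathcal P$ are less than $|\mathcal P|$. Since $V$ and $w$ are locally bounded, (4) gives $|h^{\mathcal P}-x_0|\le C(\omega)2^{|\mathcal P|}$. Thus both series converge, and we may sum the stochastic differentials. The process $U=\sum16^{-|\mathcal P|}U^{\mathcal P}$ satisfies

$$
dU=U(\bar h-x_0)\cdot dV,\qquad U(t_0)\le1 .
$$

Taking logarithms in $U\ge16^{-|\mathcal P|}U^{\mathcal P}$ yields

$$
\frac12\int_{t_0}^t|\bar h-x_0|^2ds\le\frac12\int_{t_0}^t|h^{\mathcal P}-x_0|^2ds+|\mathcal P|\log16+\int_{t_0}^t(\bar h-h^{\mathcal P})\cdot dV .
$$

Localize the last integral, take expectations, and use monotone convergence. ∎

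**Definition 2 (Multiscale Observer).** The multiscale observer is given by $\hat x_0=\bar h$ and $\hat x_j=\hat x^{\hat k}_j$ for $j\ge1$. It is set to zero wherever these expressions are undefined.

## 4 Stochastic Estimation Theorems

### 4.1 Main Results

**Theorem 1 (Lévy Noise Estimation Theorem).** *Consider (3) under Assumption 1, with $w=BL$ for a nondeterministic Lévy process $L$. Define $\theta$ and $\mathcal E_j\in(0,\infty]$ by (1) and (2), and let $\kappa\ge1$ satisfy $K\le\kappa\theta$. There are $c,C>0$, depending only on $r,m,\kappa$, such that the following hold for every admissible feedback, every initial law, every $j$, and every $t\ge1/\theta$.*

*(a) Every observer satisfies*

$$
\mathbb E|x_j(t)-\hat x_j(t)|^2\ge c\,\mathcal E_j .
$$

*(b) The multiscale observer, tuned as in the proof, satisfies*

$$
\theta\int_t^{t+1/\theta}\mathbb E|x_j(s)-\hat x_j(s)|^2ds\le C\,\mathcal E_j .
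$$

*For $j\ge1$, this bound also holds at time $t$ without averaging.*

*Proof.* Use the time variable $\theta t$, the states $\theta^{r-1-j}x_j/\delta$, the noise $L/\delta$, and the output $\theta^ry/\delta$. The system keeps its form, and $K$ becomes $K/\theta$. Both $\mathcal E_j$ and the squared error in $x_j$ are multiplied by $\theta^{2p}/\delta^2$. We may therefore assume

$$
\varepsilon=\theta=\delta=1,\qquad K\le\kappa,\qquad v+\lambda=1,\qquad \mathcal E_j=\Psi_j\ge\log2 .
$$

In these units, absorb the drift $b$ into $f_{r-1}$ and construct the observer with $\ell_0=c_0/\kappa$.

For an interval $I$ of level $k$, let $\Omega_I$ be the supremum of $|L(s)-L(s_0)|$ over the closure of $I^-\cup I$, where $s_0$ is the left endpoint. By (4),

$$
\|x-\hat x^k\|_k\le C_1\big(|\Gamma_I|+\ell_k^{q/2}\Omega_I\big)\quad\text{on }I, \tag{5}
$$

where $\Gamma_I$ is standard Gaussian and independent of $(x(0),L)$.

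*Step 1: upper bound for $j\ge1$.* Choose $A\ge2C_1$ so large that $\mathbb P(2C_1|\Gamma_I|>\rho_k)\le C4^{-rk}$. If $2C_1|\Gamma_I|\le\rho_k$ and $\Omega_I\le a_k$, then level $k$ is good by (5). Lemma 1 gives

$$
\mathbb P(\text{level }k\text{ is bad})\le C\big(4^{-rk}+2^{-k}\Lambda(a_k)\big).
$$

These probabilities are summable. Thus there is almost surely a least level $k^*$ from which all levels are good. The event $k^*=k+1$ implies that level $k$ is bad.

By Lemma 5, $|x_j-\hat x_j|^2\le9\rho_{k^*}^2\ell_{k^*}^{-2j-1}$. Since $2j+1<2r$, Lemma 2 gives

$$
\mathbb E|x_j-\hat x_j|^2\le C+C\sum_k(k+1)2^{(2j+1)k}\big(4^{-rk}+2^{-k}\Lambda(a_k)\big)\le C\Psi_j .
$$

*Step 2: upper bound for $j=0$.* Starting from $I_0$, bisect each interval $I$ of level $k$ for which $\Omega_I>2^{kq/2}$. The procedure stops because $L$ is locally bounded. The resulting partition $\mathcal P$ depends only on $L$.

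By (5), each interval of $\mathcal P$ satisfies

$$
\mathbb E\Big[\int_I|x_0-h^{\mathcal P}|^2dt\ \Big|\ x(0),L\Big]\le C .
$$

Each bisection adds one interval, so Lemmas 1 and 2 give

$$
\mathbb E|\mathcal P|\le1+\sum_k2^k\cdot24\,\ell_k\Lambda(2^{kq/2})\le C\Psi_0 .
$$

Lemma 6 now gives $\mathbb E\int_{I_0}|x_0-\bar h|^2dt\le C\Psi_0$. At most $2+1/\ell_0$ level-zero intervals cover $[t,t+1]$. This proves (b).

*Step 3: comparison of two noise paths.* Fix $t\ge1$ and an arbitrary observer. Let $R=\mathbb E|x_j(t)-\hat x_j(t)|^2$, and let $R(\omega)$ be the same error when $L$ is the fixed path $\omega$.

Suppose that $\omega'=\omega+\Delta$, where $\Delta$ vanishes before time $t-h$ and $h\le1/\kappa$. Write $\|\Delta\|=\sup_{s\le t}|\Delta(s)|$. Run the closed loop with $\omega$. Let $x'$ solve the state equation with $\omega'$ and the same input process, and put $d=x'-x$. Lemma 3 with $\ell=h$ gives a constant $C_2=C_2(r)$ such that

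$$
|d_j(t)|\ge a(\Delta):=\Big(|\mathcal I^p\Delta(t)|-C_2Kh^{p+1}\|\Delta\|\Big)_+,\qquad \int_0^t|d_0|^2ds\le C_2h^q\|\Delta\|^2 . \tag{6}
$$

Here $\mathcal I^p$ denotes $p$-fold integration in time.

Let $Z=\exp(\int_0^td_0\cdot dV-\frac12\int_0^t|d_0|^2ds)$ and $d\mathbb P'=Z\,d\mathbb P$. By (6), $\mathbb EZ=1$ and $\mathbb EZ^2\le\exp(C_2h^q\|\Delta\|^2)$. By Girsanov's theorem, under $\mathbb P'$ the pair $(x',y)$ solves the closed loop with noise path $\omega'$. Admissibility identifies its law. Hence

$$
a(\Delta)\le\mathbb E'|x_j'(t)-\hat x_j(t)|+\mathbb E\big[Z\,|\hat x_j(t)-x_j(t)|\big].
$$

Cauchy–Schwarz gives

$$
a(\Delta)^2\le2R(\omega')+2e^{C_2h^q\|\Delta\|^2}R(\omega). \tag{7}
$$

We only apply (7) to random paths whose laws are absolutely continuous with respect to that of $L$. Fix $h_*\le1/\kappa$ with $C_2\kappa h_*\le1/(4\,r!)$.

*Step 4: the Brownian part and the small jumps.* Take $h=h_*$. Obtain $L'$ from $L$ by replacing the increments of $M$ on $[t-h,t]$ with an independent copy. Then $L'$ has the law of $L$, and $\Delta=L'-L$ is a martingale. The Itô isometry, Doob's inequality, and Kunita's inequality [21, Theorem 4.4.23] give

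$$
\mathbb E|\mathcal I^p\Delta(t)|^2=\frac{2vh^{2p+1}}{(2p+1)(p!)^2},\qquad \mathbb E\|\Delta\|^2\le8vh,\qquad \mathbb E\|\Delta\|^4\le Cv .
$$

The last bound uses $v\le1$ and the fact that the jumps of $M$ have norm at most one.

Since $(\alpha-\beta)_+^2\ge\alpha^2/2-\beta^2$ for $\alpha,\beta\ge0$, the choice of $h_*$ gives $\mathbb E\,a(\Delta)^2\ge cv$. Also $a(\Delta)\le\|\Delta\|$, so

$$
\mathbb E\big[a(\Delta)^2;\ \|\Delta\|>H\big]\le Cv/H^2 .
$$

Choose a constant $H$ that makes this at most $cv/2$. Integrating (7) over $\{\|\Delta\|\le H\}$ gives

$$
R\ge c\,v . \tag{8}
$$

*Step 5: the large jumps.* In the present units, $T(z)\le1$. Choose $c_1\le h_*$ with $C_2c_1^q\le1/(2q)$. Consider the following set of jump ages and sizes:

$$
\mathcal S=\{(h,z):\ |z|>1,\ \ c_1T(z)/2\le h\le c_1T(z)\}.
$$

Its mass under $\mu=dh\otimes\nu$ is at most $\lambda\le1$.

Let $L^0$ be $L$ with all jumps of size $z$ at time $t-h$, for $(h,z)\in\mathcal S$, removed. The removed jumps form a Poisson point process with intensity $\mu$, independent of $L^0$. Put $\Delta_{h,z}=z\mathbf 1_{[t-h,\infty)}$. Keeping only the events with no removed jump and with exactly one gives

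$$
R\ge e^{-1}\Big(\mathbb ER(L^0)+\int_{\mathcal S}\mathbb ER(L^0+\Delta_{h,z})\,d\mu\Big). \tag{9}
$$

For $(h,z)\in\mathcal S$, we have

$$
a(\Delta_{h,z})\ge\frac{|z|h^p}{2\,p!},\qquad e^{C_2h^q|z|^2}\le(1+|z|^2)^{1/(2q)} .
$$

The product $T(z)(1+|z|^2)^{1/(2q)}$ is bounded on $|z|>1$. Therefore $\int_{\mathcal S}e^{C_2h^q|z|^2}d\mu\le C$. Apply (7) with $\omega=L^0$, take expectations, integrate over $\mathcal S$, and use (9). This yields

$$
c\int_{|z|>1}|z|^2T(z)^{2p+1}\nu(dz)\le\int_{\mathcal S}a(\Delta_{h,z})^2d\mu\le CR . \tag{10}
$$

The remaining terms of $\mathcal E_j$ sum to at most $v$. Thus (8) and (10) prove (a). ∎

**Remark 1.** The quantity $T(z)$ can be read as a detection delay. After time $h$, a jump $z$ has produced a log-likelihood ratio of order $|z|^2h^q/\varepsilon^2$. This must outweigh the logarithm of the prior odds against so recent a jump. Until then, the observer accumulates a squared error of order $|z|^2h^{2p+1}$. The two terms of (2) interact only through $\theta$.

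**Remark 2.** For a fixed system and all $\varepsilon\le\varepsilon_0$, one may take $\kappa=\max(1,K/\theta(\varepsilon_0))$. The constants then do not depend on $\varepsilon$. The observer uses the noise law only through $\theta$ and one drift vector.

**Corollary 1 (Exact Moment Condition).** *In the setting of Theorem 1, some observer has bounded time-averaged mean-squared error in $x_j$ if and only if*

$$
\int_{|z|>1}|z|^{4j/q}\,(\log|z|)^{1-2j/q}\,\nu(dz)<\infty .
$$

*Proof.* This condition is equivalent to $\mathcal E_j<\infty$. ∎

**Corollary 2 (Comparison with the Kalman Filter).** *In the setting of Theorem 1, let $f=0$ and let $L$ be square-integrable. As $\varepsilon\to0$, the ratio of the steady-state Kalman error in $x_j$ to the optimal error stays bounded if $\Sigma\ne0$. It tends to infinity if $\Sigma=0$.*

*Proof.* Put $\theta_1=\varepsilon^{-1/r}$. Scaling the Riccati equation shows that the Kalman error is a positive multiple of

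$$
\varepsilon^2\theta_1^{2j+1}=(\varepsilon^2\theta_1)^{1-2j/q}.
$$

If $\Sigma\ne0$, then (1) gives $\theta\ge c\theta_1$. The claim follows from $\mathcal E_j\ge(\log2)\varepsilon^2\theta^{2j+1}$.

Now let $\Sigma=0$. Put $\Phi(a)=\int\log(1+|z|^2/a^2)\nu(dz)$ and $\delta_1^2=\varepsilon^2\theta_1^q=1/\theta_1$. By dominated convergence, $a^2\Phi(a)$ and $a^2\Lambda(a)$ tend to zero as $a\to0$. Hence $\Phi(\delta_1)=o(\theta_1)$, and (1) gives $\theta=o(\theta_1)$. Since $-a\Phi'(a)\le2\Lambda(a)$,

$$
\Phi(\delta)\le\Phi(\delta_1)+q\,\theta\log(\theta_1/\theta)=o(\theta_1).
$$

Thus $\mathcal E_0=\varepsilon^2\Phi(\delta)=o(\varepsilon^2\theta_1)$. Finally, Hölder's inequality gives $\mathcal E_j\le(\int|z|^2d\nu)^{2j/q}\,\mathcal E_0^{1-2j/q}$. ∎

**Corollary 3 (Optimal Tracking Error).** *In the setting of Theorem 1, let $L$ and $x(0)$ be square-integrable. Let $x^{\rm ref}$ be a deterministic nominal trajectory with input $u^{\rm ref}$. Then*

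$$
\inf_u\ \limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|x_0-x_0^{\rm ref}|^2ds\asymp\mathcal E_0 .
$$

*The infimum is over admissible feedbacks, with no constraint on control effort. The constants depend only on $r,m,\kappa$.*

*Proof.* For the lower bound, regard $x_0^{\rm ref}$ as an observer.

For the upper bound, choose $F$ so that $S+BF$ is Hurwitz. Take a gain $\gamma\ge K$ and a delay $h\le1/\gamma$, and write $D=D_{1/\gamma}$. Using the multiscale observer, apply

$$
u(t)=u^{\rm ref}(t)-\mathbb EL(1)+\gamma^rFD(\hat x-x^{\rm ref})(t-h),
$$

with the last term omitted until time $1/\theta+h$. Because of the delay, the closed loop is solved uniquely over successive intervals of length $h$. By Theorem 1(b), second moments remain finite at each step.

Put $\zeta=D(x-x^{\rm ref})$ and $e=D(x-\hat x)$. Let $\bar L$ be the centered noise, and let $\sigma^2=\mathbb E|\bar L(1)|^2$. After the initial interval,

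$$
d\zeta=\Big(\gamma(S+BF)\zeta+G+\gamma BF\big[\zeta(t-h)-\zeta(t)-e(t-h)\big]\Big)dt+\gamma^{1-r}B\,d\bar L,
$$

where $|G|\le rK|\zeta|$.

Let $\|\cdot\|$ denote the root mean square over probability and over time up to $t$. Variation of constants and Young's inequality give the first bound below. Integrating the equation over intervals of length $h$ gives the second. Up to terms that vanish as $t\to\infty$,

$$
\|\zeta\|\le C\big(K\gamma^{-1}\|\zeta\|+\|\zeta(\cdot-h)-\zeta\|+\|e\|+\sigma\gamma^{-q/2}\big),
$$

$$
\|\zeta(\cdot-h)-\zeta\|\le C\gamma h\,(\|\zeta\|+\|e\|)+\sigma\gamma^{-q/2}.
$$

If $K/\gamma$ and $\gamma h$ are small, Theorem 1(b) gives

$$
\limsup_{t\to\infty}\|\zeta\|^2\le C\Big(\sum_j\gamma^{-2j}\mathcal E_j+\sigma^2\gamma^{-q}\Big).
$$

All $\mathcal E_j$ are finite, so the right side is at most $2C\mathcal E_0$ for large $\gamma$. ∎

### 4.2 For Noise Entering Every Equation

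Unmatched noise can create unstable zeros, and it can have more channels than there are sensors. We first consider bounded, possibly state-dependent shot noise, as in [3]. In the worst case, it has the same error rate as matched shot noise.

**Theorem 2 (Shot Noise Estimation Theorem).** *Consider (3) under Assumption 1, with $r\ge2$ and $dw=\xi(t)\,dN(t)$. Here $N$ is a Poisson process of rate $\lambda>0$, independent of $V$, and $\xi$ is any $\mathbb R^{rm}$-valued process with $|\xi|\le\eta$, where $\eta>0$. Put*

$$
\tau=\big(\varepsilon^2\log(1/\varepsilon)\big)^{1/q}.
$$

*For all small $\varepsilon$ there is an observer, not depending on $\xi,\lambda,\eta$, such that*

$$
\sup_{t\ge1}\mathbb E|x(t)-\hat x(t)|^2\le C\tau
$$

*for every known locally integrable input, with $C=C(r,m,K,\lambda,\eta)$. The order $\tau$ cannot be improved over this class.*

*Proof.* Fix $\ell_0\le1$ with $K\ell_0\le c_0$, and assume $4r\tau\le\ell_0$. Use only the levels $0,\dots,k_1$, where $\tau/2<\ell_{k_1}\le\tau$.

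Modify the finest estimate as follows. Fit a trajectory on each of the $4r-3$ preceding intervals of level $k_1$. Let $\hat x^{k_1}(t)$ be the coordinatewise median of their values at $t$. The observer is $\hat x=\hat x^{\hat k}$, selected among the retained levels. Lemma 5 still applies. We will use

$$
|\zeta|\le\varepsilon\ell_k^{-q/2}\|\zeta\|_k,\qquad \varepsilon\ell_{k_1}^{-q/2}\rho_{k_1}\le C. \tag{11}
$$

By (4), a level $k<k_1$ is good unless $C_1|\Gamma|>\rho_k$ or a jump occurs in $I^-\cup I$. For large $A$, it is therefore bad with probability at most $C2^{-k}$. By Lemma 5 and $q\ge3$,

$$
\mathbb E\big[|x-\hat x|^2;\ k_1\text{ good}\big]\le C\varepsilon^2\sum_{k\le k_1}(k+1)2^{k(q-1)}\le C\tau .
$$

It remains to treat the event that level $k_1$ is bad. Put $e=x-\hat x^{k_1}$. The selection rule and (11) always give $|x-\hat x|\le|e|+C$.

Let $G$ be the sum of $|\Gamma|$ over the $4r-3$ windows. Let $n$ count the jumps in these windows and the current interval. Then $n$ is Poisson with mean at most $4r\lambda\tau$, and it is independent of $G$. We have three bounds.

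- If $n=0$, then (4) gives $\|e\|_{k_1}\le C_1G$.
- If $n\le2r-2$, a majority of the windows contain no jump. Each corresponding fit has Euclidean error at most $CG$ at the end of its window. By Gronwall's inequality, its error at $t$ is at most $C(G+\eta n)$. Hence the median satisfies $|e|\le C(G+1)$.
- In all cases, (4) gives $|e|\le C(G+n\tau^{1-r})$.

Consequently,

$$
\begin{aligned}
\mathbb E\big[1+|e|^2;\ k_1\text{ bad}\big]\le{}&C\,\mathbb E\big[1+G^2;\ C_1G>\rho_{k_1}\big]+C\,\mathbb P(n\ge1)\\
&+C\tau^{2-2r}\,\mathbb E\big[n^2;\ n\ge2r-1\big].
\end{aligned}
$$

For large $A$, each term is at most $C\tau$.

For optimality, take $\xi=Bz$ with a fixed $z$ of norm $\eta$. For small $\varepsilon$ we have $\theta=\lambda$ and $\mathcal E_{r-1}=\lambda\eta^2T(z)\asymp\tau$. Apply Theorem 1(a). ∎

The next theorem permits infinitely many jumps, at the cost of giving no rate.

**Theorem 3 (Perfect Estimation Theorem).** *Consider (3) under Assumption 1. Let $w$ be a square-integrable Lévy process in $\mathbb R^{rm}$ whose blocks $w_0,\dots,w_{r-2}$ have no Brownian part. There are a time $t_*$ and a family of observers such that, uniformly over admissible feedbacks,*

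$$
\lim_{\varepsilon\to0}\ \sup_{t\ge t_*}\mathbb E|x(t)-\hat x(t)|^2=0 .
$$

*Proof.* Absorb the mean of $w$ into $f$. All limits below are uniform in the feedback and in all sufficiently large $t$.

Fix $\ell_0\le1$ with $K\ell_0\le c_0$. Given $t$, let $\varphi$ be fitted on $[t-2\ell_0,t-\ell_0]$, and put $d=x-\varphi$. For $\varepsilon\le1$, (4) gives

$$
\sup_{[t-\ell_0,t]}|d|\le\Xi,
$$

where $\Xi$ is square-integrable and its law does not depend on $t$, $\varepsilon$ or $u$.

It suffices to estimate each $x_j(t)$ consistently in probability. Indeed, project such an estimate onto the ball of radius $H$ about $\varphi_j(t)$. On $\{\Xi\le H\}$, the error does not increase and is at most $2H$. On the complement, it is at most $2\Xi$. Letting $H$ grow slowly as $\varepsilon\to0$ gives mean-square convergence.

For $j=0$, use (4) with $\ell=\varepsilon$. Now suppose that $x_0,\dots,x_j$ have been estimated consistently in mean square, where $j\le r-2$. For $h\le\ell_0$ and $s\in[t-h,t]$, put

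$$
Y(s)=x_j(s)-\int_{t-h}^s\big(\varphi_{j+1}+f_j(\cdot,x)\big)\,ds' .
$$

Replace $x_0,\dots,x_j$ by their estimates to obtain an observable process $\hat Y$. By Assumption 1, $\hat Y(s)-Y(s)\to0$ in mean square.

Divide $[t-h,t]$ into $n$ equal intervals, and denote increments over the $i$th by $\Delta_i$. Then $\Delta_iY$ equals $\Delta_iw_j$ plus the integral of $d_{j+1}$ over that interval.

Let $\psi_a$ be smooth, with $|\psi_a(z)|\le|z|$, with $\psi_a(z)=z$ for $|z|\le a$, and with $\psi_a(z)=0$ for $|z|\ge2a$. Define

$$
\hat x_{j+1}(t)=\varphi_{j+1}(t)+\frac1h\sum_{i=1}^n\Big(\psi_a(\Delta_i\hat Y)-\mathbb E\,\psi_a\big(w_j(h/n)\big)\Big).
$$

Its error is the sum of four terms.

1. The first is $h^{-1}\int_{t-h}^td_{j+1}\,ds-d_{j+1}(t)$. It tends to zero in probability as $h\to0$, because $|d(t)-d(s)|\le Ch\Xi+|w(t)-w(s)|$.

2. The second is the centered sum of the independent variables $h^{-1}\psi_a(\Delta_iw_j)$. Its mean square is at most $h^{-2}n\,\mathbb E|\psi_a(w_j(h/n))|^2$. Apply the generator formula [21, Theorem 3.3.3] to $|\psi_a|^2$ at the origin. Since $w_j$ has no Brownian part, this bound converges as $n\to\infty$ to $h^{-1}\int|\psi_a|^2d\nu_j$, where $\nu_j$ is the Lévy measure of $w_j$. The limit tends to zero as $a\to0$.

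3. The third is $h^{-1}\big(\sum_i[\psi_a(\Delta_iY)-\psi_a(\Delta_iw_j)]-\int_{t-h}^td_{j+1}\,ds\big)$. If $\Xi h/n\le a/2$, only intervals with $|\Delta_iw_j|>a/2$ contribute, and each contributes at most $C_a\Xi/n$. By Chebyshev's inequality, the expected number of these intervals is bounded in $n$. Hence this term tends to zero in probability as $n\to\infty$.

4. The fourth comes from replacing $Y$ by $\hat Y$. For fixed $h,a,n$, it tends to zero as $\varepsilon\to0$.

Given a tolerance, choose $h$, then $a$, then $n$, and finally $\varepsilon$. A diagonal choice gives a consistent estimate of $x_{j+1}$ and completes the induction. ∎

## 5 Examples

### 5.1 1D Linear Reference-Tracking

Take the scalar system $dx=(ax+u)\,dt+\xi\,dN$ of [3], with independent jumps $\pm\eta$ at rate $\lambda$, and add the sensor in (3). If $\varepsilon^2\lambda\le\eta^2$, then $\theta=\lambda$. By Corollary 3, the optimal tracking error is comparable to

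$$
\lambda\varepsilon^2\log\Big(1+\frac{\eta^2}{\lambda\varepsilon^2}\Big),
$$

with constants depending only on a bound for $|a|/\lambda$. The Kalman estimation error is asymptotic to $\varepsilon\eta\sqrt\lambda$. The optimal error thus has a different power of $\varepsilon$, and it grows only logarithmically with the jump size.

### 5.2 2D Nonlinear System

Consider the pendulum

$$
dx_0=x_1\,dt,\qquad dx_1=(-\sin x_0-x_1+u)\,dt+dL,
$$

with measured position and bounded jumps. Say that $L$ has index $\beta\in(0,2)$ if $\Sigma=0$ and $\nu(|z|>a)\asymp a^{-\beta}$ for small $a$. In that case, (1) gives $\theta\asymp\delta^{-\beta}$ and $\delta^{2+3\beta}\asymp\varepsilon^2$. Evaluating (2) gives the following optimal orders as $\varepsilon\to0$.

| Noise | Position error | Velocity error |
|---|---|---|
| $\Sigma\ne0$ | $\varepsilon^{3/2}$ | $\varepsilon^{1/2}$ |
| Index $\beta>4/3$ | $\varepsilon^{4(1+\beta)/(2+3\beta)}$ | $\varepsilon^{4/(2+3\beta)}$ |
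| Index $\beta<4/3$ | $\varepsilon^{4(1+\beta)/(2+3\beta)}$ | $\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)$ |
| Compound Poisson | $\varepsilon^2\log(1/\varepsilon)$ | $\varepsilon^{2/3}\log^{1/3}(1/\varepsilon)$ |

The velocity error changes regime at $\beta=4/3$. Small jumps dominate above this value, and the delay in detecting large jumps dominates below it. For untruncated $\beta$-stable noise, Corollary 1 shows that the velocity can be estimated with bounded mean-squared error exactly when $\beta>4/3$.

### 5.3 2D Non-Minimum-Phase System

Let $a>0$ and consider

$$
dx_0=x_1\,dt+dL,\qquad dx_1=-a\,dL,
$$

where $L(1)$ has variance $\sigma^2\in(0,\infty)$. The transfer function $(s-a)/s^2$ has an unstable zero. Solving the Riccati equation gives the steady-state error of the best linear estimate of $x_1$:

$$
a\sigma^2+a\sigma\sqrt{\sigma^2+2a\sigma\varepsilon}\ \ge\ 2a\sigma^2 .
$$

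If $L$ has no Brownian part, Theorem 3 nevertheless gives a nonlinear observer whose error tends to zero. For bounded shot noise, Theorem 2 gives the bound $O(\varepsilon^{2/3}\log^{1/3}(1/\varepsilon))$. If $L$ is Brownian and the initial state is Gaussian, the Kalman filter is optimal. Thus the restriction on the Brownian part in Theorem 3 cannot simply be dropped.

## 6 Conclusion

For globally Lipschitz triangular systems with matched additive Lévy noise, formula (2) gives the optimal estimation error of every state variable up to constants. Each jump contributes according to the time needed to detect it. For square-integrable data and unconstrained inputs, the same formula gives the order of the smallest output tracking error.

When jumps enter every equation, we found the optimal worst-case rate for bounded shot noise. We also proved that the error vanishes with the sensor noise for square-integrable Lévy noise whose Brownian part is matched.

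We have not determined sharp constants, or a two-sided formula for general unmatched noise. The observer in Theorem 1 uses infinitely many levels, and we have not studied its computational cost. The observer in Theorem 2 uses $O(\log(1/\varepsilon))$ levels.
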